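# A Short Proof that Ordered Binary Decision Diagrams Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavaldà and Guijarro proved that the minimum ordered binary decision diagram (obdd) of a boolean function, for a given variable ordering, can be learned in polynomial time with $n$ equivalence queries and $O(n^2m+nm\log m)$ membership queries. Here $n$ is the size of that obdd and $m$ is the number of variables. We give a short, self-contained proof. The algorithm stores each counterexample, whole, as one column of a table, and the analysis counts distinct rows. One further lemma lowers the number of membership queries to $\frac52n^2+n\lceil\log m\rceil$, which also gives Nakamura's sharper bound, with smaller constants.

## 1 Introduction

Ordered binary decision diagrams (obdds) are a standard data structure for boolean functions [2]. Once the variable ordering is fixed, an obdd resembles a deterministic finite automaton (dfa), except that its edges may jump over variables. Obdds can therefore be learned with Angluin's algorithm for dfa [1]. However, an obdd with $n$ nodes on $m$ variables may turn into a dfa with on the order of $nm$ states, and the bound on equivalence queries grows accordingly.

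The main theorem of Gavaldà and Guijarro [4, Theorem 14] removes this loss: the minimum obdd for a given ordering can be learned in polynomial time with $n$ equivalence queries and $O(n^2m+nm\log m)$ membership queries. Their proof runs Schapire's dfa learner, singles out the "blind" states that only skip a bit, and withholds every hypothesis that fails a self-consistency test. A case analysis then shows that the remaining hypotheses gain non-blind states.

Nakamura [7] lowered the number of membership queries to $2n(\lceil\log m\rceil+3n)$, and later [8] to $2n(\lceil\log m\rceil+2n)$, also for diagrams with many sinks. His algorithm keeps a hypothesis with string-labelled edges and, for each level, a classification tree with two kinds of tests. Separate procedures split a node, insert a node into an edge, and route a new edge. They must preserve invariants on the nodes, the trees, and the edges.

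This note gives a simpler proof. Both earlier arguments identify nodes level by level, so they have to control what happens at the levels that an edge skips. We test a prefix by *writing it over the beginning of a complete assignment*. The same test then applies to prefixes of all lengths, and a prefix that only skips a bit has the same row as its two extensions. The number of distinct rows is thus at most $n$ from the outset, and every counterexample increases it. No consistency test or classification tree is needed, and counterexamples are stored without any processing.

Section 3 proves the theorem of [4] in this way, with fewer than $2n^2m$ membership queries. Section 4, which that proof does not need, changes one step of the algorithm and obtains $\frac52n^2+n\lceil\log m\rceil$. No outside result is used. The hardness results of [4] are a separate matter and are not treated here.

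Several ingredients come from earlier work. Closed observation tables are due to Angluin [1]. Lemma 4 is the counterexample argument of Rivest and Schapire [9], also used by Nakamura. Storing a whole counterexample is akin to the rule of Maler and Pnueli [5] of adding all its suffixes, although here they make up a single column. The relation between nodes and subfunctions is classical [2, 10]. In Section 4, padding with zeros appears already in [4], while keeping one prefix per target node and locating new nodes by binary search follow [7]. Related learners exist for zero-suppressed diagrams [6] and tree decision diagrams [3]. What we add is the comparison of rows across levels, with each row represented by a longest prefix, and the short analysis that this permits.

## 2 Definitions

Fix $m\ge1$. A *prefix* is a string over $\{0,1\}$ of length at most $m$. We write $|u|$ for the length of $u$, $\lambda$ for the empty string, and $x_i$ for the $i$th bit of $x$. Logarithms are to base 2.

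A *binary decision diagram* is a directed acyclic graph with one root. It has at most two sinks, which carry distinct values from $\{0,1\}$. Every other node tests one of the variables $v_1,\dots,v_m$ and has an outgoing 0-edge and an outgoing 1-edge. On input $x\in\{0,1\}^m$, a node that tests $v_i$ is left by its $x_i$-edge. The function computed at a node maps $x$ to the value of the sink reached from that node, and the diagram computes the function of its root. Its *size* is its number of nodes. A constant function is computed by a lone sink; always counting two sinks, as in [4], does not affect our results.

Given an ordering $\pi$ of the variables, the diagram is a *$\pi$-obdd* if the variables tested along every path are strictly increasing in $\pi$. Since $\pi$ is given to the learner, we may rename the variables, permuting the bits of queries and counterexamples to match. So we assume that the ordering is $v_1,\dots,v_m$, and say simply *obdd*.

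The learner knows $m$ and has access to a target $f:\{0,1\}^m\to\{0,1\}$ through two kinds of queries:

- A *membership* query on $x\in\{0,1\}^m$ returns $f(x)$.
- An *equivalence* query on an obdd $H$ returns YES if $H$ computes $f$. Otherwise it returns an arbitrary *counterexample*, an $x$ with $H(x)\ne f(x)$.

Throughout, $n$ is the minimum size of an obdd for $f$. The learner does not know $n$. Polynomial time means polynomial in $n$ and $m$.

## 3 Learning the Minimum Obdd for a Given Ordering

We regard all subfunctions of the target as functions on the same domain.

**Definition 1.** The *subfunction* of a prefix $u$ is the function $f_u:\{0,1\}^m\to\{0,1\}$ given by
$$f_u(x)=f(u\,x_{|u|+1}\cdots x_m).$$

A value $f_u(x)$ costs one membership query. Clearly $f_\lambda=f$, and $f_u$ is the constant $f(u)$ when $|u|=m$. When $|u|<m$,
$$f_u(x)=f_{ua}(x)\qquad\text{for } a=x_{|u|+1}. \tag{1}$$

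**Fact 2.** *There are at most $n$ distinct subfunctions.*

*Proof.* In an obdd of size $n$ for $f$, follow the bits of $u$ from the root until reaching a sink or a node that tests some $v_i$ with $i>|u|$. None of the first $|u|$ variables is tested from there on, so this node computes $f_u$. □

**Definition 3.** A *table* consists of a set $S$ of prefixes and a set $E\subseteq\{0,1\}^m$. The *row* of a prefix $u$ is the restriction of $f_u$ to $E$. Put
$$W=\{\lambda\}\cup\{\,sa : s\in S,\ |s|<m,\ a\in\{0,1\}\,\}.$$
A prefix $w$ is *covered* if some $s\in S$ with $|s|\ge|w|$ has the same row as $w$. The table is *closed* if every $w\in W$ is covered.

A closed table yields a hypothesis as follows. For each row that occurs in $S$, choose a *longest* member of $S$ with that row, and call it a *leader*. For $w\in W$, let $[w]$ be the leader with the same row as $w$. Since $w$ is covered, $[w]$ exists and is at least as long as $w$. The *hypothesis* $H$ has the leaders as nodes:

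- The root is $[\lambda]$.
- A leader $s$ with $|s|<m$ tests $v_{|s|+1}$, and its $a$-edge goes to $[sa]$.
- A leader $s$ with $|s|=m$ is a sink with value $f(s)$.

Nodes that cannot be reached from the root are omitted. Every edge leads to a longer prefix, and distinct sinks have distinct rows and hence distinct values. So $H$ is an obdd.

**Lemma 4.** *If $H(x)\ne f(x)$, then $f_w(x)\ne f_{[w]}(x)$ for some $w\in W$.*

*Proof.* Suppose that $f_w(x)=f_{[w]}(x)$ for all $w\in W$, and consider $f_s(x)$ as $s$ moves along the path of $x$ in $H$. At the root it is $f_{[\lambda]}(x)=f_\lambda(x)=f(x)$. It does not change along an edge, because $f_s(x)=f_{sa}(x)=f_{[sa]}(x)$ for $a=x_{|s|+1}$, by (1). At the sink it is $H(x)$. Hence $H(x)=f(x)$. □

The algorithm starts with $S=E=\emptyset$ and repeats two steps.

1. While some $w\in W$ is not covered, add $w$ to $S$.
2. Ask an equivalence query on $H$. If the answer is YES, output $H$ and stop. Otherwise add the counterexample to $E$.

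The rows of $S\cup W$ and the values of the sinks are obtained by membership queries, and all answers are stored.

**Theorem 5.** *Given an ordering $\pi$, the algorithm outputs a minimum $\pi$-obdd for the target in polynomial time. It asks at most $n$ equivalence queries and fewer than $2n^2m$ membership queries.*

*Proof.* When $w$ enters $S$, no earlier member has both the same length and the same subfunction, since such a member would cover $w$. By Fact 2, $S$ never has more than $n$ members of any one length. In particular, Step 1 always ends, and it leaves the table closed.

Let $r$ be the number of leaders at an equivalence query, that is, the number of distinct rows in $S$. Then $r\ge1$ because $\lambda$ is covered, and $r\le n$ by Fact 2. Suppose that the query returns a counterexample $x$, and take $w\in W$ as in Lemma 4. After $x$ is added to $E$, the $r$ old leaders still have distinct rows. The row of $w$ differs from all of these: from that of $[w]$ at $x$, and from the others already on the old $E$. As $S$ and $W$ only grow, at the next equivalence query $S$ contains the old leaders and a prefix that covers $w$. So $r$ has increased.

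The algorithm therefore stops after at most $n$ equivalence queries. Its output computes $f$ and has at most $r\le n$ nodes, so it is minimum.

Finally, at all times $|E|\le n-1$, $S\subseteq W$, and $|W|\le 2nm+1$. Including at most $n$ queries for the values of sinks, the number of membership queries is at most
$$(2nm+1)(n-1)+n<2n^2m.$$
There are at most $n(m+1)$ additions to $S$ and $n$ hypotheses. Each requires only filling in and comparing the rows of a table of polynomial size, so the time is polynomial. □

This proves [4, Theorem 14] in full.

## 4 Saving Membership Queries

The factor $m$ in Theorem 5 arises because $S$ may hold prefixes of many lengths with the same subfunction. We avoid this by admitting only prefixes of the following kind.

**Definition 6.** A prefix $u$ is *essential* if $|u|=m$ or $f_u$ depends on $v_{|u|+1}$.

**Fact 7.** *Essential prefixes of different lengths have different subfunctions.*

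*Proof.* If $u$ is essential and $|u|<|u'|$, then $f_u$ depends on $v_{|u|+1}$ and $f_{u'}$ does not. □

**Lemma 8.** *Suppose that all members of $S$ are essential, that $w$ is not covered, and that the rows of $S\cup\{w\}$ are known. In polynomial time and with at most $|S|+\lceil\log m\rceil$ membership queries, one can find an essential prefix $z$ such that $f_z\ne f_s$ for all $s\in S$.*

*Proof.* For $|w|\le i\le m$, let $z_i=w0^{i-|w|}$ be $w$ padded with zeros to length $i$. Since $w$ is not covered, for every $s\in S$ with $|s|\ge|w|$ the table provides an $e_s\in E$ with $f_s(e_s)\ne f_w(e_s)$. Ask for $f_{z_{|s|}}(e_s)$, and *mark* $s$ if the answer equals $f_s(e_s)$.

If nothing is marked, take $z=z_m$, which is essential. Otherwise let $t$ be a shortest marked prefix. The bit $f_{z_i}(e_t)$ has known, different values at $i=|w|$ and $i=|t|$. Binary search, with at most $\lceil\log m\rceil$ queries, finds an $i$ such that
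$$|w|\le i<|t|\qquad\text{and}\qquad f_{z_i}(e_t)\ne f_{z_{i+1}}(e_t).$$
Take $z=z_i$. Setting bit $i+1$ of $e_t$ to 0 changes the value of $f_z$, so $z$ is essential.

In both cases every $s\in S$ with $|s|=|z|$ was tested and left unmarked, so $f_z(e_s)\ne f_s(e_s)$. For the members of $S$ of other lengths, $f_z\ne f_s$ by Fact 7. □

**Theorem 9.** *Given an ordering $\pi$, a minimum $\pi$-obdd for the target can be learned in polynomial time with at most $n$ equivalence queries and fewer than $\frac52n^2+n\lceil\log m\rceil$ membership queries.*

*Proof.* In Step 1, whenever some $w\in W$ is not covered, add to $S$ the prefix $z$ of Lemma 8 in place of $w$. The members of $S$ are now essential and have distinct subfunctions. By Fact 2 there are at most $n$ additions in the whole run. So Step 1 always ends with a closed table, even though a single addition need not cover $w$.

In the proof of Theorem 5, the bound on equivalence queries and the minimality of the output used only two properties of Step 1: it removes nothing from $S$, and it closes the table. Both conclusions therefore still hold. In particular $|E|\le n-1$, and the time is again polynomial.

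Now $|W|\le2n+1$, so the rows of $W$ cost at most $(2n+1)(n-1)$ membership queries. By (1), the row of any $s\in S$ with $|s|<m$ can be read from those of $s0$ and $s1$. At most two members of $S$ have length $m$, as their subfunctions are distinct constants, and one query for each gives its row and its sink value. Adding the cost of Lemma 8, the total is at most
$$(2n+1)(n-1)+2+\sum_{k=0}^{n-1}\bigl(k+\lceil\log m\rceil\bigr)\;<\;\tfrac52n^2+n\lceil\log m\rceil. \qquad\square$$
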